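# A polynomial rate for fictitious play in bounded concave-convex games with one bounded finite dimensional strategy set.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that fictitious play, in which each player best replies to the average of the opponent's past choices, converges in every zero-sum game with a bounded concave-convex payoff and one bounded strategy set of finite dimension $d$. After $t$ stages the duality gap is $O(t^{-c/(d\log 2d)})$, where $c>0$ is an absolute constant. The other convex set is arbitrary, and neither continuity nor compactness is used. The exponent is optimal up to a factor of order $\log 2d$. Convergence survives errors $o(1/\log t)$ in the replies, and it can fail with errors $O(1/\log t)$.

## Introduction

The classical convergence theorems for Brown's fictitious play [3] rely on finiteness or on regularity. Robinson [11] treated $p\times q$ matrix games, and her proof yields the rate $O(t^{-1/(p+q-2)})$ (Shapiro [12]; see [6] for bilinear games on polytopes, and [1, 5, 14] for slow examples). Danskin [4] treated mixed strategies in continuous games, and Hofbauer and Sorin [7] treated continuous concave-convex games. Both use compactness and give no rate in discrete time.

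Perchet and Vigeral [10] showed that the value itself needs no regularity: it exists when the payoff is bounded and concave-convex and one set is bounded and finite dimensional. We prove that under these hypotheses fictitious play finds the value, at a polynomial rate whose exponent depends only on that dimension. To our knowledge, no polynomial rate was known even for general continuous concave-convex payoffs on the unit square.

Let $X,Y$ be nonempty convex sets and let $f:X\times Y\to[0,1]$ be concave in $x$ and convex in $y$. Given a sequence $(x_t,y_t)_{t\ge1}$ in $X\times Y$, write $\bar x_t,\bar y_t$ for the averages of the first $t$ terms. The sequence is a *fictitious play with errors* $\eta_t\ge0$ if, for all $t\geq 1$,
$$f(x_{t+1},\bar y_t)\ge\sup_{x\in X} f(x,\bar y_t)-\eta_t,\qquad f(\bar x_t,y_{t+1})\le\inf_{y\in Y} f(\bar x_t,y)+\eta_t .$$
Errors are allowed because exact best replies need not exist. The *duality gap* is
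$$G_t=\sup_{x\in X} f(x,\bar y_t)-\inf_{y\in Y} f(\bar x_t,y).$$
When $X$ is bounded and finite dimensional, the *depth* of $x\in X$ is the largest $\rho\in[0,1]$ such that $x\in\rho x'+(1-\rho)\overline X$ for all $x'\in X$. It is positive exactly on the relative interior of $X$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** *Let $f:X\times Y\to[0,1]$ be concave-convex, and consider a fictitious play with errors $\eta_t$. Assume that*

- *$X$ has dimension at most $d$, where $d\ge1$,*
- *$X$ is bounded,*
- *$\bar x_{t_0}$ has depth $\rho>0$ for some $t_0\geq 1$.*

*Put $h_t=\max\{t_0,\eta_1,2\eta_2,\dots,t\eta_t\}$. Then for every $t\ge1$,*
$$G_t\le 4d\left(\frac{h_t\log(2t/\rho)}{t}\right)^{\alpha_d},\qquad\text{where }\alpha_d=\frac{c}{d\log 2d}.$$

**Remark 2.** *The centroid of $X$ has depth at least $1/(d+1)$. If $x_1$ is the centroid and $\eta_t\le1/t$, then $G_t\le4d\,(\log(4dt)/t)^{\alpha_d}$, uniformly in $X$, $Y$ and $f$. Such plays always exist, so we recover the theorem of [10] for bounded payoffs.*

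**Corollary 3.** *Let $f:X\times Y\to[0,1]$ be concave-convex, with $X$ bounded and of dimension at most $d$. From any starting point, a fictitious play satisfies $G_t=O\big((\log t/t)^{\alpha_d}\big)$ if $\eta_t=O(1/t)$, and $G_t\to0$ if $\eta_t=o(1/\log t)$.*

**Proof.** Apply Theorem 1 with $X$ replaced by $X'=\operatorname{conv}\{x_t:t\ge1\}$. If $x_1,\dots,x_{t_0}$ affinely span $X'$, then $\bar x_{t_0}$ has positive depth in $X'$. Since $x_{t+1}\in X'$, the restriction lowers the gap by at most $\eta_t$. Finally, $h_t=O(1)$ in the first case and $h_t=o(t/\log t)$ in the second. □

Robinson's induction counts the actions used during an interval of time. We measure instead the volume of an ellipsoid inscribed in the cone that they generate, an idea borrowed from the cutting-plane method of [13].

Let $K\subset\mathbb R^D$ be a closed convex cone containing no line, and let $S\in\operatorname{int}K$. Denote by $E(K,S)$ the ellipsoid $E$ of largest volume, centered at $0$, such that $S+E\subset K$.

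**Lemma 4.** *Let $|\cdot|$ be the norm with unit ball $E=E(K,S)$. There is a linear form $\mu$ with the following properties.*

*(a) $\mu(S)=D$, $\mu(u)\le D|u|$ for all $u$, and $|u|\le\mu(u)$ for $u\in K$.*

*(b) Let $K'\subset K$ be a closed convex cone, $S'\in\operatorname{int}K'$, $E'=E(K',S')$ and*
$$\kappa=\mu(S')-D-\log\frac{\operatorname{vol}E'}{\operatorname{vol}E}.$$
*Then $\kappa\ge0$, $\ e^{-1-\kappa}E\subset E'\subset e^{1+\kappa}E$, and $|S'-S|\le2\sqrt\kappa+\kappa$.*

**Proof.** Choose coordinates in which $E$ is the Euclidean unit ball. It is the largest ellipsoid in the symmetric convex body $(K-S)\cap(S-K)$. By John's theorem [8], there are unit vectors $\nu_i$ on the boundary of this body and weights $c_i>0$ such that $u=\sum_ic_i\langle\nu_i,u\rangle\nu_i$ for all $u$. In particular $\sum c_i=D$.

After changing signs, $S-\nu_i\in\partial K$. A hyperplane supporting $K$ at this point contains $0$ and is tangent to $S+E$. Hence $\langle\nu_i,\cdot\rangle\ge0$ on $K$ and $\langle\nu_i,S\rangle=1$. The form $\mu=\sum c_i\langle\nu_i,\cdot\rangle$ therefore satisfies (a).

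Write $E'=AE$, with $A$ symmetric positive definite with eigenvalues $\lambda_j$. Since $S'+E'\subset K$,
$$a_i:=\langle\nu_i,S'\rangle\ge|A\nu_i|\ge\langle\nu_i,A\nu_i\rangle .$$
Thus $\sum c_ia_i\ge\operatorname{tr}A$. By concavity of the logarithm, also $\sum c_i\log a_i\ge\sum c_i\langle\nu_i,(\log A)\nu_i\rangle=\log\det A$. With $\psi(a)=a-1-\log a\ge0$, we obtain
$$\kappa\ge\sum_j\psi(\lambda_j)\qquad\text{and}\qquad\kappa\ge\sum_ic_i\psi(a_i).$$
The first inequality gives $\kappa\geq0$ and $|\log\lambda_j|\le1+\kappa$. For the second, put $b_i=\sqrt{a_i}-1$, so that $b_i^2\le\psi(a_i)$. Then $S'-S=\sum c_i(2b_i+b_i^2)\nu_i$, and $|\sum c_ib_i\nu_i|\le(\sum c_ib_i^2)^{1/2}$ by the Cauchy–Schwarz inequality. This proves (b). □

The core of the proof is the following statement, in which no game appears.

**Proposition 5.** *Let $p\ge2$ and let $\omega$ be a skew-symmetric bilinear form on the Euclidean space $\mathbb R^p$, with $|\omega(u,v)|\le\|u\|\|v\|$. Let $h,M\ge1$ and $0<\varepsilon\le1$. Suppose that $z_1,\dots,z_L\in\mathbb R^p$ and $W_0,\dots,W_L\in\mathbb R$ satisfy*
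$$\sum_s\|z_s\|\le ML,\qquad W_s\le W_{s-1}+1,\qquad W_L-W_0\ge\varepsilon L,$$
*and*
$$W_{s-1}-W_r\le\sum_{r<u<s}\omega(z_s,z_u)+h\qquad(0\le r<s\le L).$$
*Then $L\le h\,(2M/\varepsilon)^{Cp\log p}$.*

**Proof.** *Step 1: cones.* Put $D=p+1$ and replace $z_s$ by $(1+\|z_s\|,z_s)\in\mathbb R^D$. The new first coordinate, denoted by $\tau$, is ignored by $\omega$. Let $B$ be the unit ball of $\mathbb R^D$, $\delta=\varepsilon/(8M)$ and $Z_s=z_s+\delta B$. Every $z\in Z_s$ satisfies $\tau(z)\ge1/2$ and $\|z\|\le2\tau(z)$, and $\sum_s\tau(z_s)\le2ML$.

Replace also $W_t$ by $W_t-\delta\sum_{u\le t}\|z_u\|$, and write $S(r,t)=\sum_{r<u\le t}z_u$. We still have $W_s\le W_{s-1}+1$. Moreover $W_L-W_0\ge\varepsilon L/2$ and
$$\omega\big(z,S(r,s-1)\big)\ge W_{s-1}-W_r-h\qquad(r<s,\ z\in Z_s).\tag{1}$$

For a nonempty interval of integers $Q=(a,b]$, let $S_Q=S(a,b)$ and let $K_Q$ be the convex cone generated by the sets $Z_s$, $s\in Q$. It is closed and contains no line. Let $E_Q$, $|\cdot|_Q$ and $\mu_Q$ be attached to $(K_Q,S_Q)$ as in Lemma 4. Since $S_Q+\delta(b-a)B\subset K_Q$ and $\|\cdot\|\le2\tau$ on $K_Q$,
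$$\operatorname{vol}E_Q\ge\operatorname{vol}\big(\delta(b-a)B\big),\qquad E_Q\subset2\tau(S_Q)B.\tag{2}$$
Define
$$\Gamma(Q)=\max\big\{\omega\big(x,S(r,r')\big):x\in E_Q,\ a\le r\le r'\le b\big\}.$$

*Step 2: a tree of intervals.* Let $\theta=1/160$, and fix an absolute constant $\beta\in(0,\sqrt\theta]$ such that
$$9e^4\beta/\sqrt\theta+4\beta/\theta\le e^{-6}/2.\tag{3}$$
Let $m=m_0D$, where $m_0\ge\max(8/\beta,e^{12})$ is a fixed multiple of $160$. Put $w_k=\varepsilon L/(2m^k)$. We may assume $w_0\ge12h$. Let $N$ be the largest integer with $w_N\ge12h$. Since $\varepsilon L<24h\,m^{N+1}$, it suffices to prove that
$$N\le C\Lambda,\qquad\text{where }\Lambda=2D\log(16M/\varepsilon).$$

For $w\ge12h$, say that $(a,b]$ *crosses* the real segment $[\zeta,\zeta+w]$ if
$$W_a\le\zeta+h+1,\qquad W_b\ge\zeta+w-h-1,\qquad\zeta+h\le W_t\le\zeta+w-h\quad(a\le t\le b).$$
An interval satisfying the first two conditions contains one that satisfies all three. Indeed, stop at the first time at which $W\ge\zeta+w-h-1$, start at the last earlier time at which $W\le\zeta+h+1$, and use $W_s\le W_{s-1}+1$.

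Take as root an interval crossing $[W_0,W_0+w_0]$. A node at level $k<N$ crosses a segment of length $w_k$. Cut this segment into $m$ equal parts, and take as children subintervals crossing these parts, chosen by the rule above. The children are disjoint, and their order in time is the order of the parts. If a child $H=(a,b]$ precedes a child $J$, then (1) gives
$$\omega\big(z,S(r,s-1)\big)\ge0\qquad(a\le r\le b,\ s\in J,\ z\in Z_s).\tag{4}$$

A node $Q=(a,b]$ at level $k$ satisfies $b-a\ge w_k/2$ and
$$\frac{w_k^2}{16D}\le\Gamma(Q)\le4\tau(S_Q)^2.\tag{5}$$
The upper bound follows from (2). For the lower bound, consider the integers $s\in(b-w_k/4,b]$, of which there are at least $w_k/4$. By (1), each satisfies
$$|z_s|_Q\,\Gamma(Q)\ge\omega\big(z_s,S(a,s-1)\big)\ge 3w_k/4-3h-3\ge w_k/4 .$$
It remains to sum, using $\sum_{s\in Q}|z_s|_Q\le\mu_Q(S_Q)=D$.

*Step 3: a branch that loses little volume.* For a node $Q$ at level $k$, put $\Phi(Q)=\log\big(\operatorname{vol}E_Q/\operatorname{vol}(w_kB)\big)$. For a child $J$ of $I$, let $\kappa(J)$ be the number given by Lemma 4(b) for $(K_I,S_I)$ and $(K_J,mS_J)$. Thus
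$$e^{-1-\kappa(J)}E_I\subset mE_J\subset e^{1+\kappa(J)}E_I,\qquad|mS_J-S_I|_I\le2\sqrt{\kappa(J)}+\kappa(J).\tag{6}$$
Averaging the definition of $\kappa(J)$ over the children of $I$ gives
$$\Delta(I):=\Phi(I)-\frac1m\sum_J\Phi(J)=\frac1m\sum_J\kappa(J)+\mu_I\Big(S_I-\sum_JS_J\Big),\tag{7}$$
and both terms on the right are nonnegative.

Let $I_0\supset\dots\supset I_N$ be a uniformly random branch. By (2), $\Phi(I_0)\le D\log(8M/\varepsilon)$ and $\Phi(I_N)\ge-D\log(16M/\varepsilon)$. Hence
$$\mathbb E\sum_{k<N}\kappa(I_{k+1})\le\mathbb E\sum_{k<N}\Delta(I_k)\le\Lambda .$$
Call an index $k<N$ *calm* if $\Delta(I_k)\le\beta^2$, $\kappa(I_{k+1})\le\beta^2$, and $I_{k+1}$ is not among the first $2\theta m$ children of $I_k$. The number $N'$ of other indices has expectation at most $2\theta N+2\Lambda/\beta^2$. Also, $\tau(S_{I_k})/w_k$ is a nonnegative supermartingale with initial value at most $4M/\varepsilon$. By Markov's inequality and the maximal inequality, each of the following fails with probability at most $1/4$:
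$$N'\le8\theta N+\frac{8\Lambda}{\beta^2},\qquad\sum_{k=1}^N\kappa(I_k)\le4\Lambda,\qquad\max_k\frac{\tau(S_{I_k})}{w_k}\le\frac{16M}\varepsilon.\tag{8}$$
Fix a branch satisfying all three.

For calm $k$, choose among the first $\theta m$ children of $I_k$ a child $H_k$ with $\kappa(H_k)\le\beta^2/\theta\le1$. This is possible by (7). Put
$$\gamma_k=\log\big(\Gamma(H_k)/w_{k+1}^2\big).$$
By (5) and (8),
$$-\log m\le\gamma_k\le2\log m+\Lambda.\tag{9}$$

*Step 4: two comparisons.* We claim that, for calm $k<l$,
$$\gamma_l\ge\gamma_k-2\log m-4-2\sum_{k<i\le l}\big(1+\kappa(I_i)\big),\tag{10}$$
and that
$$\gamma_{k+2}\ge\gamma_k+\log m\qquad\text{if }k,\ k+1,\ k+2\text{ are all calm.}\tag{11}$$

Write $I=I_k$, $H=H_k=(a,b]$ and $Q=H_l\subset I_{k+1}$. Let $t$ be the left endpoint of $Q$, and consider the vectors $v=S(r,t)$ for $a\le r\le b$. Each sum in the definition of $\Gamma(H)$ is a difference of two such vectors, and $E_H\subset(e^2/m)E_I$ by (6). So
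$$\Gamma(H)\le\frac{2e^2}m\,\max_v\max_{x\in E_I}\omega(x,v).\tag{12}$$
For $s\in Q$ and $z\in Z_s$, (4) and Lemma 4(a) give $\omega(z,v)\ge-\omega(z,S(t,s-1))\ge-\mu_Q(z)\Gamma(Q)$. By linearity,
$$\omega(u,v)\ge-\mu_Q(u)\,\Gamma(Q)\qquad(u\in K_Q).\tag{13}$$

To prove (10), iterate (6) to get $E_I\subset\lambda E_Q$, where
$$\lambda=m^{l-k+1}\exp\Big(2+\sum_{k<i\le l}\big(1+\kappa(I_i)\big)\Big).$$
In particular $|v|_Q\le\lambda|v|_I\le\lambda\mu_I(v)\le\lambda D$. For $x\in E_Q$, apply (13) to $u=S_Q-x$:
$$\omega(x,v)\le\omega(S_Q,v)+2D\,\Gamma(Q)\le(|v|_Q+2D)\Gamma(Q)\le3D\lambda\,\Gamma(Q).$$
Thus $\omega(x,v)\le3D\lambda^2\Gamma(Q)$ for $x\in E_I$, and (12) gives $\Gamma(H)\le\lambda^2\Gamma(Q)$. Since $w_{k+1}=m^{l-k}w_{l+1}$, this is (10).

To prove (11), take $l=k+2$. We show that $v$ then lies well inside $K_Q$. Let $\theta'm$ be the number of children of $I$ strictly between $H$ and $I_{k+1}$, so that $\theta'\ge\theta$. The vector $v$ is the sum of three contributions, which we estimate in the norm $|\cdot|_I$.

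- The sum over these children differs from $\theta'S_I$ by at most $\frac1m\sum_J\big(2\sqrt{\kappa(J)}+\kappa(J)\big)$.
- The terms lying in no child contribute at most $\mu_I(S_I-\sum_JS_J)$.
- The terms in $H$ and in $I_{k+1}$ contribute at most $\mu_I(S_H)+\mu_I(S_{I_{k+1}})\le8D/m$, by (6) and Lemma 4(a).

Using (7), we get $|v-\theta'S_I|_I\le2\beta+\beta^2+8D/m\le4\beta$.

The nodes $I_{k+1},I_{k+2},Q$ all have $\kappa\le\beta^2/\theta\le1$. Three applications of (6) give
$$e^{-6}E_I\subset m^3E_Q,\qquad|m^3S_Q-S_I|_I\le9e^4\beta/\sqrt\theta .$$
By (3), for every $x\in E_I$,
$$u:=v/\theta'-\tfrac12e^{-6}x\in m^3(S_Q+E_Q)\subset K_Q .$$
Now $\mu_Q(u)\le2Dm^3$ and $\omega(v,v)=0$, so (13) yields $\omega(x,v)\le4e^6Dm^3\Gamma(Q)$. By (12), $\Gamma(H)\le m^3\Gamma(Q)$. Since $w_{k+1}^2=m^4w_{k+3}^2$, this is (11).

*Step 5: counting.* There are at least $N/2-1$ triples $\{k,k+1,k+2\}$ of indices with $k$ even, and at most $2N'$ of them are not entirely calm. Go through the calm even indices in increasing order. Between two successive ones, use (11) if they are the ends of a calm triple, and (10) otherwise. The second case occurs at most $N'$ times, on stretches of total length at most $4N'$. By (8) and (9),
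$$(N/2-1-2N')\log m-N'(2\log m+4)-8N'-8\Lambda\le3\log m+\Lambda .$$
This also holds if there is no calm triple, since the left side is then negative. As $\log m\ge12$, we obtain
$$N/2\le4+5N'+\Lambda\le4+N/4+40\Lambda/\beta^2+\Lambda .$$
Hence $N\le C\Lambda$. □

We now linearize the game. Supergradients of $f$ may be unbounded near the boundary of $X$, so the task is to find a long stretch of play on which they are controlled.

**Proof of Theorem 1.** Let $n=\dim X+1$ and embed $X$ in the hyperplane $\{1\}\times\mathbb R^{n-1}$. The closed convex cone $K$ generated by $X$ contains no line, because $X$ is bounded. Write $u\preceq v$ if $v-u\in K$. Fix $T$ with $\varepsilon:=G_T>0$, and put $h=h_T$. Since $n\le2d$, it suffices to prove that
$$T\le h\log(2T/\rho)\,(2n/\varepsilon)^{Cn\log2n}.\tag{14}$$

*Step 1: linearization.* Put
$$U_t=t\sup_xf(x,\bar y_t),\qquad V_t=t\inf_yf(\bar x_t,y),\qquad W_t=U_t-V_t=tG_t .$$
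Since $f$ is concave-convex with values in $[0,1]$, we have $U_{t+1}\le U_t+1$ and $V_{t+1}\ge V_t$. Hence $W_{t+1}\le W_t+1$.

For $s>t_0$, the point $\bar x_{s-1}$ is in the relative interior of $X$. So there is a linear form $\ell_s$ on $\mathbb R^n$ with $\ell_s\ge f(\cdot,y_s)$ on $X$, and with equality at $\bar x_{s-1}$. In particular $\ell_s\ge0$ on $K$. For $t_0\le r<s\le T$, the best reply conditions and convexity in $y$ give
$$U_{s-1}\le(s-1)f(x_s,\bar y_{s-1})+h\le U_r+\sum_{r<u<s}\ell_u(x_s)+h,$$
$$V_{s-1}\ge(s-1)\ell_s(\bar x_{s-1})-h\ge V_r+\sum_{r<u<s}\ell_s(x_u)-h.\tag{15}$$
Consequently
$$W_{s-1}-W_r\le\sum_{r<u<s}\big(\ell_u(x_s)-\ell_s(x_u)\big)+2h.\tag{16}$$

*Step 2: choice of a window.* Put
$$\sigma=\frac{\varepsilon}{128n},\qquad N=\Big\lceil\frac{\log(2T/\rho)}\sigma\Big\rceil,\qquad L=\Big\lfloor\frac{T-t_0}N\Big\rfloor .$$
If $\varepsilon T\le2(t_0+N)$, then (14) holds. Otherwise let $a_i=T-(N-i)L$ for $0\le i\le N$. Then $t_0\le a_0\le\varepsilon T/2$ and $T\le2NL$. We may assume $L\ge h$, since (14) again holds if not.

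Over the $N$ windows $(a_{i-1},a_i]$, the sequence $W$ gains at least $\varepsilon NL/2$ in total, and at most $L$ on each. So it gains at least $\varepsilon L/4$ on at least $\varepsilon N/4$ windows.

Let $P_i$ be the sum of the $x_s$ over window $i$. We compare it with a discounted sum of the past. Define
$$R_0=\bar x_{t_0}/T,\qquad R_i=R_0+\sum_{j\le i}(1-\sigma)^{i-j}P_j,$$
$$\pi_i=\log\frac{\operatorname{vol}E(K,R_i)}{\operatorname{vol}E\big(K,(1-\sigma)R_{i-1}\big)} .$$
Apply Lemma 4 with $K'=K$, $S=R_i$ and $S'=(1-\sigma)R_{i-1}$. The inequality $\kappa\ge0$ reads $\mu(P_i+\sigma R_0)\le\pi_i$. Hence $|P_i|\le\pi_i$, so that $\pi_i\ge0$ and $P_i\preceq\pi_iR_i$. Since $R_i\preceq R_{i-1}+P_i$,
$$\pi_i\le1/2\quad\Longrightarrow\quad P_i\preceq R_{i-1}.$$
By the definition of depth, $x_s\preceq\bar x_{t_0}/\rho$ for all $s$, so $R_N\preceq(2T^2/\rho)R_0$. The volume of $E(K,R)$ is nondecreasing and homogeneous of degree $n$ in $R$. Therefore
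$$\sum_i\pi_i\le n\log(2T^2/\rho)+2n\sigma N\le4n\sigma N,$$
and at most $\varepsilon N/16$ windows have $\pi_i>1/2$.

Next let $v_j=V_{a_j}-V_{a_{j-1}}\ge0$, so that $\sum v_j\le T$. For $s$ in window $i$ and $j<i$, (15) gives
$$\ell_s(P_j+\dots+P_{i-1})\le v_j+\dots+v_i+h .$$
The weights $\big((1-\sigma)^{i-1-j}\big)_{j<i}$ are a convex combination of the indicators of the sets $\{j,\dots,i-1\}$. Also $\ell_s(R_0)\le\ell_s(\bar x_{s-1})\le1$. Thus
$$\ell_s(R_{i-1})\le q_i:=1+h+v_i+\sum_{j<i}(1-\sigma)^{i-1-j}v_j .$$
We have $\sum q_i\le2NL+T+T/\sigma\le3NL/\sigma$. With $M_0=48/(\sigma\varepsilon)$, at most $\varepsilon N/16$ windows have $q_i>M_0L$.

Some window $I$ therefore carries a gain of $W$ of at least $\varepsilon L/4$ and satisfies
$$\sum_{u\in I}\ell_s(x_u)\le M_0L\qquad\text{for all }s\in I.\tag{17}$$

*Step 3: coordinates.* Among the forms $\ell_s$, $s\in I$, choose a basis $\ell^1,\dots,\ell^k$ of their span whose determinant is largest in absolute value (a barycentric spanner [2]). By Cramer's rule, the coordinate vector $z_s''$ of $\ell_s$ in this basis has entries in $[-1,1]$. Let $z_s'=(\ell^j(x_s))_{j\le k}$, which has nonnegative entries. Complete both by zeros to vectors of $\mathbb R^n$, and put $z_s=(z'_s,z''_s)\in\mathbb R^{2n}$. For the standard symplectic form,
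$$\omega(z_s,z_u)=\langle z_s',z_u''\rangle-\langle z_u',z_s''\rangle=\ell_u(x_s)-\ell_s(x_u),$$
and (17) gives $\sum_{s\in I}\|z_s\|\le2nM_0L$.

By (16), Proposition 5 applies on $I$ with $p=2n$ and $M=2nM_0$, and with $2h$ and $\varepsilon/4$ in place of $h$ and $\varepsilon$. It gives $L\le h(2n/\varepsilon)^{Cn\log2n}$. Since $T\le2NL$, (14) follows. □

The following examples show how little room there is in the hypotheses and in the bound.

– *The assumptions on $X$ and $f$.* Perchet and Vigeral [10] give three concave-convex games without a value. They violate, respectively, only the finite dimension of $X$, only the boundedness of $X$, and only the boundedness of $f$. In these games no sequence of strategies has a vanishing gap.

– *The exponent.* Let $X=Y$ be the simplex of $\mathbb R^{d+1}$ and $f(x,y)=\langle x,y\rangle$. Daskalakis and Pan [5] construct a fictitious play without errors whose gap is of order $t^{-1/(d+1)}$ for infinitely many $t$. So $\alpha_d$ cannot be replaced by an exponent larger than $1/(d+1)$.

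– *The depth.* The function $g(a,b)=(a-b)/(a+b)$ is concave-convex and skew-symmetric on $(0,\infty)^2$. Take $X=Y=(0,1]$ and $f=(1+g)/2$. Fix $T\ge1$ and let $x_t=y_t=\min(2^{t-T-1},1)$. For $t\le T$ we have $\bar x_t\le x_{t+1}/t$, and later replies are exact. So this is a fictitious play with errors $1/t$, and $x_1$ has depth $\rho=2^{-T}$. However,
$$G_T=\frac{1-\bar x_T}{1+\bar x_T}\ge1-\frac2T .$$
A delay of order $\log(1/\rho)$ is thus unavoidable, even for $d=1$.

– *The errors.* Take $X=Y=\{(0,0)\}\cup\{(p,a):0<a\le p\le1\}$ and $f=(1+\varphi)/2$, where
$$\varphi\big((p,a),(q,b)\big)=pq\,g(a/p,b/q),$$
and $\varphi=0$ if either point is the origin. In each variable $\varphi$ is a perspective of $g$, so it is concave-convex. The game is symmetric and we take $x_t=y_t$. If $\bar x_t=(q,b)\ne(0,0)$, then $(1,1)$ is an exact best reply and
$$G_t=\sup_x\varphi(x,\bar x_t)=\frac{q(q-b)}{q+b}\in[q-2b,\,q-b].$$
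Replying with the origin makes an error at most $q-b$. Replying with $(1,a)$ makes an error at most $b/a$, because $\varphi((1,a),\bar x_t)\ge q-2b/a$.

Let $T_1=16$ and $T_{k+1}=T_k^8$. Play $(2/3,1/3)$ at stage $1$, then the origin until stage $T_1$. For each $T=T_k$, play
$$x_t=\begin{cases}(1,a_t)\ \text{ with }a_t=T^{(t-2T)/(2T)}&\text{if }T<t\le2T,\\(1,1)&\text{if }2T<t\le T^2,\\(0,0)&\text{if }T^2<t\le T^8.\end{cases}$$
The second coordinates played up to stage $T$ sum to at most $T^{1/4}$. Summing a geometric series, we get $b/a_{t+1}\le T^{-1/4}+2/\log T$ for $T\le t<2T$. The replies of the second phase are exact. In the third phase, $q-b\le2T/t\le2/\sqrt t$. Hence $\eta_t=O(1/\log t)$ throughout. But at $t=2T$ we have $q\ge1/2$ and $b=O(1/\log T)$, so
$$\limsup_{t\to\infty}G_t\ge1/2 .$$

**Remark 6.** *In matrix games, any errors tending to zero preserve convergence [9]. By Corollary 3 and the last example, the threshold for the games considered here is exactly $1/\log t$.*

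**Remark 7.** *We have not optimized the constant $c$. The factor $\log 2d$ comes from the choice $m=m_0D$ in Proposition 5, and we do not know whether it can be removed.*
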